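\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand*\R{\mathbb{R}}
\newcommand*\E{\mathbb{E}}
\newcommand*\KL{\mathrm{KL}}
\newcommand*\cN{\mathcal{N}}
\newcommand*\cK{\mathcal{K}}
\newcommand*\dd{\,\mathrm{d}}
\newcommand*\bmu{\boldsymbol{\mu}}
\newcommand*\btheta{\boldsymbol{\theta}}
\newcommand*\bSigma{\boldsymbol{\Sigma}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{An Exact Prior for the $\mathcal{L}^1$ Penalty\\ in Gaussian Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \sloppy

\maketitle

\begin{abstract}
The Kullback--Leibler divergence from a Gaussian to a prior is a smooth function of
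the mean. For this reason, the $\mathcal{L}^1$ penalty is known to have no prior in
Gaussian variational inference. We show that the conclusion is reversed when the variance is
optimized: there is exactly one prior whose divergence, minimized over the variance,
equals $\lambda|\mu|$ for every mean $\mu$. This prior is a scale mixture of Gaussians.
It has the pole $1/|\theta|$ of the improper prior of variational dropout, and
the exponential rate of decay of the Laplace prior. We construct it by solving a free
boundary problem in complex time. We also show that the pole cannot be avoided, and that
no convex piecewise affine penalty with two kinks or more has a prior.
\end{abstract}

\section{Introduction}

In Gaussian Variational Inference (VI), a parameter $\theta$ is replaced by a distribution
$\cN(\mu,\sigma^2)$. Given a loss $\ell$ and a prior $\alpha$, one minimizes:
\begin{align*}
\E_{\theta\sim\cN(\mu,\sigma^2)}\,\ell(\theta)+\KL(\cN(\mu,\sigma^2)\|\alpha).
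\end{align*}
\citet{wolinski} asked which penalties can play the role of the second term, and
answered by a deconvolution formula. One of their conclusions is that
$\lambda|\mu|$ corresponds to no prior, proper or not: at fixed $\sigma$, the divergence is
smooth in $\mu$.

However, $\sigma$ is a free parameter, about which a penalty such as $\lambda|\mu|$ says nothing.
The least amount that the prior charges for placing the mean at $\mu$ is the
\emph{profiled penalty}:
\begin{align}
R_\alpha(\mu):=\inf_{\sigma>0}\KL(\cN(\mu,\sigma^2)\|\alpha). \label{eqn:profile}
\end{align}
An infimum of smooth functions may have a kink, so the obstruction above disappears.
The deconvolution formula is lost too, because $R_\alpha$ is nonlinear in $\ln\alpha$.

\paragraph{Is $\lambda|\mu|$ a profiled penalty?}
It is. We construct a function $W$ and a constant $C$ such that:
\begin{align*}
\alpha_\lambda(\theta)=\frac{C}{|\theta|}\,e^{-W(\lambda|\theta|)}
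\qquad\text{satisfies}\qquad
R_{\alpha_\lambda}(\mu)=\lambda|\mu|\quad\text{for all }\mu\in\R .
\end{align*}
The optimality conditions in \eqref{eqn:profile} form a free boundary problem for the
heat equation, with $\sigma^2$ as time. Its domain shrinks to a point at time $0$.
Yet $-\ln\alpha$ has to be an initial condition on the whole line. The solution must therefore
be continued across the free boundary and back to time $0$, which is an ill-posed problem.
We overcome this by finding a cone of holomorphic functions of time that the equation preserves.

\paragraph{Is every penalty a profiled penalty?}
One might suspect that a free variance makes any penalty attainable, and by many priors.
On the contrary, $\alpha_\lambda$ is unique, and several close relatives of
$\mathcal{L}^1$ are ruled out.

\medskip
We prove the following:
\begin{enumerate}
\item the prior $\alpha_\lambda$ exists and is a scale mixture of Gaussians
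(Theorem~\ref{thm:main});
\item it is the only solution among all priors with finite divergences, with no
assumption of symmetry or regularity (Theorem~\ref{thm:unique});
\item a convex, piecewise affine, non-affine penalty has a prior if, and only if, it has a single
kink (Corollary~\ref{cor:affine});
\item the only proper priors with a convex, piecewise quadratic, non-affine profiled penalty are the
Gaussians (Corollary~\ref{cor:proper}), and the elastic net has no prior that is
locally integrable outside a bounded set (Proposition~\ref{prop:elastic}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:main} contains the two theorems. Other penalties are treated in
Section~\ref{sec:examples}. Section~\ref{sec:regression} describes what remains true when the
data term is taken into account, and Section~\ref{sec:discussion} discusses the limits of the results.

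\section{Related Work} \label{sec:related}

The negative result of \citet{wolinski} on $\mathcal{L}^1$ has a counterpart in
\citet[Theorem~4]{wycoff}, who then replace the divergence by a non-smooth approximation in order
to recover sparsity. Both arguments rest on smoothness at a fixed positive scale, so neither
conflicts with Theorem~\ref{thm:main}. Penalties have also been attached to exact posterior means
by \citet{gribonval}, and by \citet{kim}, who optimize the VI loss over all product
distributions with a given mean.

Variational dropout \citep{kingma,molchanov} uses the prior $1/|\theta|$, whose
impropriety is analyzed by \citet{hron}. The work closest to our question is that of
\citet{lejeune}. They optimize out the dropout rate in linear regression, and compute numerically the
resulting penalty for this prior; it resembles a log-sum penalty. They also obtain
every penalty concave in $\mu^2$, including $\mathcal{L}^1$, from a suitable cost on the dropout rate.
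That cost is chosen freely by convex duality, and is not required to be a divergence to a prior.
This requirement is the whole difficulty here.

In mathematical finance, \citet{jourdain} studied the infimum over time of a solution of the
Black--Scholes equation. When it is attained along a continuous curve, they showed that the solution
gives the value of an optimal stopping problem. \citet{christensen} considered the converse
problem, in which the infimum is prescribed. They proved uniqueness of an initial condition
representing the stopping value, and gave a sufficient criterion for existence, whose hypotheses they
examined numerically for the American put. Theorem~\ref{thm:main} solves a converse problem of this
kind unconditionally, for a different reward. We borrow the optional stopping argument of these
works in Lemma~\ref{lem:exit}. In Theorem~\ref{thm:unique}, however, the existence of
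a curve of minimizers has to be proved.

Finally, the hodograph transform used below is classical for one-dimensional free boundary
problems. The proof of Lemma~\ref{lem:transport} is modeled on analytic subordination in free probability
\citep{biane,belinschi}. Complete monotonicity is used by \citet{blore} to find initial conditions
for a Stefan problem whose boundary is a prescribed power of time; our boundary is unknown.

\section{Variational Inference with a Free Variance} \label{sec:setup}

In the proofs, $x$ is the mean and $t=\sigma^2$ is the variance. Let $\phi_t$ be the density of $\cN(0,t)$.
Other subscripts $x$, $y$, $t$ denote partial derivatives.

A measurable function $H$ is \emph{admissible} if
$\int|H(\theta)|e^{-\epsilon\theta^2}\dd\theta<\infty$ for all $\epsilon>0$.
In this case, $w(x,t)=(H*\phi_t)(x)$ is real-analytic on $\R\times(0,\infty)$, solves the heat equation
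$w_t=\frac12w_{xx}$, and tends to $H(x)$ as $t\to0$ for almost every $x$ \citep[see][]{widder}.
In particular, if $w$ vanishes on a nonempty open set, then $H=0$ almost everywhere.

A \emph{prior} is a function $\alpha=e^{-V}$ with $V$ admissible, defined up to null sets.
This says exactly that the integral defining $\KL(\beta\|\alpha)=\int\beta\ln(\beta/\alpha)$
converges absolutely for every Gaussian density $\beta$. With $u(x,t):=(V*\phi_t)(x)$, we have:
\begin{align*}
F(x,t):=\KL(\cN(x,t)\|\alpha)=u(x,t)-\tfrac12\ln(2\pi et),
\qquad R_\alpha(x)=\inf_{t>0}F(x,t).
\end{align*}
Multiplying $\alpha$ by a constant adds a constant to $R_\alpha$, so we do not normalize priors.
We call $\alpha$ \emph{proper} if it is integrable. A \emph{pole} of $\alpha$ is a point having no
neighborhood on which $\alpha$ is integrable. A \emph{kink} of a convex function is a point
where it is not differentiable.

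\begin{lemma} \label{lem:ends}
Assume that $R_\alpha$ is finite, convex and not affine. Then:
\begin{enumerate}[label=(\alph*)]
\item $F(x,t)\to\infty$ as $t\to\infty$, locally uniformly in $x$;
\item if $(x_n,t_n)\to(a,0)$ and $F(x_n,t_n)$ is bounded above, then $a$ is a pole;
\item if $a$ is a kink of $R_\alpha$, then $F(a,t)>R_\alpha(a)$ for all $t$, and $a$ is a pole.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $F(\cdot,2t)=F(\cdot,t)*\phi_t-\frac12\ln2\geq R_\alpha*\phi_t-\frac12\ln 2$,
and $R_\alpha(x)$ is at least an affine function plus a positive multiple of $|x|$.

(b) Let $U$ be an open interval containing $a$ with $\alpha(U):=\int_U\alpha<\infty$, and let
$\beta_n=\phi_{t_n}(\cdot-x_n)$. Outside $U$, we have $\beta_n(\theta)\leq o(1)e^{-(\theta-a)^2}$
uniformly, so the contribution of $\R\setminus U$ to the divergence tends to $0$.
By Jensen's inequality, that of $U$ is at least $\beta_n(U)\ln(\beta_n(U)/\alpha(U))$.
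Hence $\liminf F(x_n,t_n)\geq-\ln\alpha(U)$. Shrinking $U$ to $a$ gives a contradiction.

(c) The smooth function $F(\cdot,t)$ cannot touch $R_\alpha$ from above at a kink.
With (a), this forces a minimizing sequence for $F(a,\cdot)$ to tend to $0$, and (b) applies.
\end{proof}

\section{\texorpdfstring{Bayesian Interpretation of the $\mathcal{L}^1$ Penalty}{Bayesian Interpretation of the L1 Penalty}} \label{sec:main}

We first explain the plan. Suppose that $R_\alpha(x)=|x|$, and that the infimum is attained
on curves $x=\pm b(t)$. The gradient of $F-|x|$ vanishes there, that is,
$u_x=\pm1$ and $u_{xx}=1/t$. Between the curves, take $y=u_x$ as the space variable
and $m=u_{xx}$ as the unknown. The boundary becomes fixed:
\begin{align}
m_t=\tfrac12m^2m_{yy}\quad\text{for }|y|<1,\qquad m(\pm1,t)=1/t. \label{eqn:pde}
\end{align}
We solve \eqref{eqn:pde} within a cone of holomorphic functions of $t$. We then read
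the prior from $m(0,\cdot)$, and check that the curves consist of global minimizers.

\subsection{Reminder on Stieltjes Functions} \label{sec:reminder}

Let $\Omega=\mathbb{C}\setminus(-\infty,0]$. Arguments and powers are the principal ones.
A function on $(0,\infty)$ is \emph{completely monotone} if it is the Laplace transform
of a positive measure on $[0,\infty)$. Such functions are stable under products, and
$e^{-f}$ is completely monotone whenever $f'$ is.

\paragraph{Stieltjes representation.}
Let $S$ be holomorphic on $\Omega$, nonnegative on $(0,\infty)$, with $S(+\infty)=0$ and
$\operatorname{Im}S(n)\leq0$ for $\operatorname{Im}n>0$. Then there is a completely monotone
function $k$ such that \citep[Chap.~2 and~7]{schilling}:
\begin{align}
S(n)=\int_0^\infty e^{-ns}k(s)\dd s\qquad(n>0). \label{eqn:stieltjes}
\end{align}
Since $k$ is nonincreasing, $k(0+)=\lim_{n\to\infty}nS(n)$ and $k(+\infty)=\lim_{n\to0}nS(n)$.

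\paragraph{The cone $\cK$.}
Let $\cK$ be the set of holomorphic functions $m:\Omega\to\mathbb{C}\setminus\{0\}$, positive on
$(0,\infty)$, such that:
\begin{align}
-\arg t\leq\arg m(t)\leq-\tfrac12\arg t\qquad\text{for }\operatorname{Im}t>0. \label{eqn:cone}
\end{align}
It is a convex cone containing $1/t$. Letting $\arg t\to0$ in \eqref{eqn:cone} gives:
\begin{align}
-m(t)\leq t\,m'(t)\leq-\tfrac12m(t)\qquad(t>0). \label{eqn:slope}
\end{align}
For $m\in\cK$, the function $\sqrt t\,m(t)$ has positive real part on $\Omega$. By Montel's
theorem and the minimum principle, $\cK_0:=\{m\in\cK:1\leq m(1)\leq2\}$ is thus compact for
locally uniform convergence. Inequalities between elements of $\cK$ are meant on $(0,\infty)$.

\subsection{Solving the Equation in Complex Time}

We split Eqn.~\eqref{eqn:pde} into an average in $y$ and a nonlinear shift in $t$.
Averages preserve $\cK$. The key fact is that the shift does too.

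\begin{lemma} \label{lem:transport}
Let $m\in\cK$ and $\delta>0$. For each $t>0$, the equation
\begin{align}
z=m(t-\delta/z^2),\qquad z>\sqrt{\delta/t}, \label{eqn:shift}
\end{align}
has a unique solution $z=\Gamma_\delta m(t)$, and $\Gamma_\delta m$ extends to an element of $\cK$.
If $z>\sqrt{\delta/t}$ and $m(t-\delta/z^2)\leq z$, then $\Gamma_\delta m(t)\leq z$.
Moreover, $\Gamma_\delta m\geq m$, and $\Gamma_\delta$ preserves order.
\end{lemma}

\begin{proof}
Let $f(s)=1/(s\,m(s)^2)$. By \eqref{eqn:cone} and \eqref{eqn:slope}, we have $0\leq\arg f(s)\leq\arg s$
for $\operatorname{Im}s>0$, and $0\leq sf'(s)\leq f(s)$ for $s>0$. Define:
\begin{align*}
s_0(t)=t,\qquad s_{k+1}(t)=\frac{t}{1+\delta f(s_k(t))}.
\end{align*}
By induction, each $s_k$ is a holomorphic map $\Omega\to\Omega$, positive on $(0,\infty)$, with
$0\leq\arg s_k(t)\leq\arg t$ for $\operatorname{Im}t>0$. Indeed, the argument of the
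denominator lies in $[0,\arg s_k(t)]$.

For fixed $t>0$, the map $\ln s\mapsto\ln t-\ln(1+\delta f(s))$ is a contraction of
$(-\infty,\ln t]$, with ratio at most $\delta f(t)/(1+\delta f(t))$. So $s_k(t)$ has a positive limit.
The functions $\sqrt{s_k}$ have positive real part. By Vitali's theorem, $s_k$ therefore converges
to a holomorphic map $s:\Omega\to\Omega$, with the same bounds on its argument. It satisfies:
\begin{align*}
t=s\,(1+\delta f(s))=s+\delta/m(s)^2 .
\end{align*}
Thus $z(t):=m(s(t))$ solves \eqref{eqn:shift}. Besides,
$\sqrt t\,z(t)=(\delta+1/f(s(t)))^{1/2}$ for $t>0$, hence on $\Omega$.
For $\operatorname{Im}t>0$, the right-hand side has its argument in $[-\frac12\arg t,0]$.
So $z\in\cK$.

The remaining claims hold because $m$ is decreasing, so that $z\mapsto z-m(t-\delta/z^2)$ is
strictly increasing.
\end{proof}

\begin{proposition} \label{prop:pde}
Eqn.~\eqref{eqn:pde} has a solution $m$, even in $y$, such that $m,m_t,m_y,m_{yy}$ are continuous on
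$[-1,1]\times(0,\infty)$, $m(y,\cdot)\in\cK$ for all $y$, and:
\begin{align}
1/t\leq m(y,t)\leq1/t+1-y^2. \label{eqn:bounds}
\end{align}
\end{proposition}

\begin{proof}
Let $J\geq1$ be an integer, $h=1/J$ and $y_j=jh$. We first solve, in $\cK$, the system:
\begin{align}
m_{\pm J}=1/t,\qquad m_j=\Gamma_{h^2}a_j,\quad a_j:=\tfrac12(m_{j-1}+m_{j+1})\quad(|j|<J).
\label{eqn:discrete}
\end{align}
Start from $m_j=1/t$ for all $j$, and iterate \eqref{eqn:discrete}, updating all indices at once.
By Lemma~\ref{lem:transport}, the iterates belong to $\cK$, are even in $j$, and increase.

They also keep the bound $m_j\leq1/t+1-y_j^2$. Indeed, assume it at some step. For $|j|<J$, let
$d=1-y_j^2\geq h^2$ and $z=1/t+d$. Then $a_j(s)\leq1/s+d-h^2$ for all $s>0$, and:
\begin{align*}
t-\frac{h^2}{z^2}=t-\frac{h^2t^2}{(1+td)^2}\geq t-\frac{h^2t^2}{1+h^2t}=\frac{t}{1+h^2t}.
\end{align*}
So $a_j(t-h^2/z^2)\leq z$, which gives $\Gamma_{h^2}a_j(t)\leq z$.

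The iterates thus converge in $\cK_0$. We can pass to the limit in \eqref{eqn:shift}, since
the shifted times are positive and increase. The limit satisfies:
\begin{align}
m_j(t)=a_j\big(t-h^2/m_j(t)^2\big)\geq a_j(t). \label{eqn:fixed}
\end{align}

Let $m^h(y,t)$ be the piecewise affine interpolation of the $m_j(t)$ in $y$. It satisfies
\eqref{eqn:bounds} and is concave in $y$ by \eqref{eqn:fixed}, so it is $2$-Lipschitz in $y$.
Since $m^h(y,\cdot)\in\cK_0$, its first two derivatives in $t$ are locally bounded, uniformly in
$y$ and $h$. By the Arzel\`a--Ascoli theorem, $m^h\to m$ locally uniformly on $[-1,1]\times(0,\infty)$ along a
sequence $h\to0$. The bound on $m^h_{tt}$ gives $m^h_t\to m_t$ in the same sense.
The limit is even, satisfies \eqref{eqn:bounds}, and $m(y,\cdot)\in\cK_0$.

Finally, a Taylor expansion in \eqref{eqn:fixed} gives, uniformly in $j$ and locally uniformly in $t$:
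\begin{align*}
\frac{m_{j+1}-2m_j+m_{j-1}}{h^2}=\frac{2(a_j-m_j)}{h^2}=\frac{2a_j'}{m_j^2}+O(h^2).
\end{align*}
Summing by parts against a test function of $y$, we get $m_{yy}=2m_t/m^2$ in the sense of
distributions. The right-hand side is continuous, which gives the stated regularity.
\end{proof}

\subsection{Main Result}

\begin{theorem} \label{thm:main}
Let $C=(4\pi e^{1+\gamma_{\mathrm E}})^{-1/2}$, where $\gamma_{\mathrm E}$ is Euler's constant.
There is a function $W:[0,\infty)\to[0,\infty)$ such that, for every $\lambda>0$,
$\alpha_\lambda(\theta):=C|\theta|^{-1}e^{-W(\lambda|\theta|)}$ is a prior and:
\begin{align*}
\forall\mu\in\R,\qquad\inf_{\sigma>0}\KL(\cN(\mu,\sigma^2)\|\alpha_\lambda)=\lambda|\mu|.
\end{align*}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item $W(\theta)\leq\theta^2/2$, and $W(\theta)\sim\theta$ as $\theta\to\infty$;
\item $\alpha_\lambda(\theta)=\int e^{-\xi\theta^2/2}\,\nu_\lambda(\mathrm{d}\xi)$ for a positive measure $\nu_\lambda$;
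\item for $\mu\neq0$, the infimum is attained at a single point $\sigma^2=T(\lambda\mu)/\lambda^2$,
where $|x|\leq T(x)\leq2|x|+4x^2$; for $\mu=0$, it is the limit as $\sigma\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\alpha_\lambda(\theta)=\lambda\alpha_1(\lambda\theta)$, a change of variable reduces the proof to
$\lambda=1$. Let $m$ be given by Proposition~\ref{prop:pde}, and let $g=m(0,\cdot)\in\cK$.

\medskip\noindent\textbf{Step 1: the free boundary.}
Define:
\begin{align*}
X(y,t)=\int_0^y\frac{\mathrm{d}y'}{m(y',t)},\qquad b(t)=X(1,t).
\end{align*}
By \eqref{eqn:bounds} and \eqref{eqn:slope}, we have $t/(1+t)\leq b(t)\leq t$ and $tb'\geq b/2$.
So $b$ is an increasing bijection of $(0,\infty)$, with $b(t)\geq\frac12\min(t,\sqrt t)$.
Hence $T(x):=b^{-1}(|x|)$, with $T(0)=0$, satisfies the bounds in (iii).

Let $p(\cdot,t):[-b(t),b(t)]\to[-1,1]$ be the inverse of $X(\cdot,t)$.
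Eqn.~\eqref{eqn:pde} and $m_y(0,t)=0$ give $X_t=-\frac12m_y$. Evaluating $m$ and $m_y$ at $(p,t)$,
we get $p_x=m$, $p_{xx}=mm_y$ and $p_t=-X_t/X_y=\frac12mm_y$.
Thus $p$ solves the heat equation on $D=\{|x|<b(t)\}$, and:
\begin{align}
p(0,t)=0,\quad p_x(0,t)=g(t),\qquad p(b(t),t)=1,\quad p_x(b(t),t)=1/t. \label{eqn:p}
\end{align}

\medskip\noindent\textbf{Step 2: the prior.}
For $n\in\Omega$, let:
\begin{align*}
S_1(n)=\sqrt{\pi/2}\;n^{-3/2}g(1/n),\qquad S_2(n)=n^{-1}g(1/n)-1.
\end{align*}
If $\varphi=\arg n\in(0,\pi)$, then $\arg g(1/n)\in[\varphi/2,\varphi]$. So
$\arg S_1\in[-\varphi,-\varphi/2]$ and $\arg(1+S_2)\in[-\varphi/2,0]$.
For $n>0$, we have $0\leq S_2(n)\leq1/n$ by \eqref{eqn:bounds}, and
$S_1(n)=\sqrt{\pi/(2n)}\,(1+S_2(n))$.

Therefore \eqref{eqn:stieltjes} applies to $S_1$ and $S_2$. It yields completely monotone functions
$k_1$ and $k_2$, with $k_2\leq1$. As $\sqrt{\pi/(2n)}$ is the Laplace transform of $(2s)^{-1/2}$:
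\begin{align*}
k_1(s)=(2s)^{-1/2}+\int_0^s(2s')^{-1/2}k_2(s-s')\dd s'.
\end{align*}
So $\psi(\theta):=k_1(\theta^2/2)$ is nonincreasing on $(0,\infty)$, and
$0\leq\psi(\theta)-1/\theta\leq\theta$. We set:
\begin{align*}
W(\theta)=\int_0^\theta\Big(\psi(s)-\frac1s\Big)\dd s,\qquad
V(\theta)=\ln|\theta|+W(|\theta|)-\ln C .
\end{align*}
Then $0\leq W(\theta)\leq\theta^2/2$, so $V$ is admissible. The derivative of $s\mapsto V(\sqrt{2s})$ is
$k_1(s)/\sqrt{2s}$, which is completely monotone. This proves (ii).

\medskip\noindent\textbf{Step 3: the optimality conditions.}
Let $u=V*\phi_t$. Since $V$ is even and $V'=\psi$ on $(0,\infty)$, an integration by parts gives:
\begin{align}
u_x(x,t)=\int_0^\infty\psi(\theta)\,[\phi_t(x-\theta)-\phi_t(x+\theta)]\dd\theta. \label{eqn:ux}
\end{align}
There is no boundary term at $0$, where the bracket is $O(\theta)$. In particular, $u_x(0,t)=0$ and:
\begin{align*}
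u_{xx}(0,t)=\frac2t\int_0^\infty\theta\,\psi(\theta)\phi_t(\theta)\dd\theta
=\frac{2\,S_1(1/t)}{t\sqrt{2\pi t}}=g(t).
\end{align*}
So $q=u_x-p$ solves the heat equation on $D$, with $q=q_x=0$ on the line $x=0$.
By the equation, all the $x$-derivatives of $q$ vanish on that line. Solutions of the heat equation
are analytic in $x$, so $q=0$ on $D$. By \eqref{eqn:p} and continuity:
\begin{align}
u_x(b(t),t)=1,\qquad u_{xx}(b(t),t)=1/t. \label{eqn:fit}
\end{align}
Since $F_t=\frac12(u_{xx}-1/t)$, it follows that $F(b(t),t)-b(t)$ is a constant $K$.

\medskip\noindent\textbf{Step 4: $\psi$ decreases to $1$.}
The limit of $\psi$ at infinity is $L=\lim_{n\to0}nS_1(n)=\lim_{t\to\infty}g(t)\sqrt{\pi t/2}$.
Fix $t$. By \eqref{eqn:pde} and \eqref{eqn:slope}, $m_{yy}\leq-1/(tm)$, so $m_y<0$ on $(0,1]$.
Multiplying by $2m_y$ and integrating from $0$ gives $m_y^2\geq\frac2t\ln(g/m)$. Hence:
\begin{align*}
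1=\int_{1/t}^{g}\frac{\mathrm{d}m}{|m_y|}
\leq\sqrt{\frac t2}\int_0^g\frac{\mathrm{d}m}{\sqrt{\ln(g/m)}}=g(t)\sqrt{\frac{\pi t}2}.
\end{align*}
So $L\geq1$. In the other direction, \eqref{eqn:ux} gives:
\begin{align*}
t\,u_{xx}+x\,u_x=\int_0^\infty\theta\,\psi(\theta)\,[\phi_t(x-\theta)+\phi_t(x+\theta)]\dd\theta\geq L|x|.
\end{align*}
At $x=b(t)$, this reads $1+b(t)\geq Lb(t)$. Letting $t\to\infty$, we get $L=1$. This completes (i).

\medskip\noindent\textbf{Step 5: the minimum is global.}
We rewrite \eqref{eqn:ux} as:
\begin{align*}
e^{x^2/2t}\,(u_x(x,t)-1)=\int_0^\infty
\Big[(\psi(\theta)-1)e^{x\theta/t}-(\psi(\theta)+1)e^{-x\theta/t}\Big]\phi_t(\theta)\dd\theta .
\end{align*}
Since $\psi\geq1$, the right-hand side is strictly increasing in $x$. By \eqref{eqn:fit}, it vanishes
at $x=b(t)$. So $x\mapsto F(x,t)-x$ has its unique minimum on $\R$ at $b(t)$, with value $K$.
As $F$ is even in $x$:
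\begin{align*}
F(x,t)\geq|x|+K,\qquad\text{with equality if, and only if, }|x|=b(t).
\end{align*}
This settles $x\neq0$. By \eqref{eqn:ux}, $F$ increases with $|x|$, so
$K\leq F(0,t)\leq K+b(t)$, and $F(0,t)\to K$ as $t\to0$. Lastly, for $Z\sim\cN(0,1)$, we have
$\E\ln|Z|=-\frac12(\gamma_{\mathrm E}+\ln2)$. Our choice of $C$ thus gives
$F(0,t)=\E\,W(\sqrt t|Z|)\to0$, that is, $K=0$.
\end{proof}

\subsection{Uniqueness} \label{sec:unique}

For an arbitrary prior, the optimal variance could be multivalued or jump with $x$, and
the maximum principle would then be of no use. We show that, where the penalty is polynomial, the minimizers
line up along analytic curves which reach $t=0$.

\begin{lemma} \label{lem:exit}
Let $\gamma_-,\gamma_+$ be continuous on $(0,s]$, one of them possibly identically infinite, with
$\liminf_{t\to0}\gamma_+(t)\leq\limsup_{t\to0}\gamma_-(t)$. Let $\gamma_-(s)<x<\gamma_+(s)$, let $B$ be
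a standard Brownian motion, and let $\tau$ be the first time $t$ at which $x+B_t$ equals
$\gamma_-(s-t)$ or $\gamma_+(s-t)$. Then $0<\tau<s$ almost surely and, for $w=H*\phi_t$ with $H$ admissible:
\begin{align*}
w(x,s)=\E\,w(x+B_\tau,s-\tau).
\end{align*}
\end{lemma}

\begin{proof}
If no curve is hit before time $s$, then $\limsup\gamma_-\leq x+B_s\leq\liminf\gamma_+$.
This leaves at most one value for $B_s$, so it has probability $0$. The formula is the optional stopping
theorem for the closed martingale $w(x+B_t,s-t)=\E[H(x+B_s)\mid B_{t'},\,t'\leq t]$.
\end{proof}

\paragraph{Notation.}
Assume that $R_\alpha$ is finite, convex and not affine. Let $Q\leq R_\alpha$ be a polynomial with constant second derivative
$\kappa\geq0$. Let $I=\{R_\alpha=Q\}$ and $t_*=1/\kappa\in(0,\infty]$. We write:
\begin{align*}
v:=F-Q=w-c(t)\geq0,\qquad w:=(V-Q)*\phi_t,\qquad c(t):=\tfrac12\ln(2\pi et)-\tfrac12\kappa t .
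\end{align*}
Note that $c'>0$ on $(0,t_*)$ and $c'<0$ beyond $t_*$. A \emph{contact curve} is an analytic function
$\gamma:(0,t_*)\to\R$ with $v(\gamma(t),t)=0$ for all $t$. It takes its values in $I$.

\begin{lemma} \label{lem:contact}
In this setting:
\begin{enumerate}[label=(\alph*)]
\item the graphs of two distinct contact curves are disjoint;
\item either $\kappa>0$ and $\alpha\propto e^{-Q}$, or almost every point of $I$ is a value of some contact curve;
\item a contact curve is bounded as $t\to0$, and all its limit points as $t\to0$ are poles.
\end{enumerate}
\end{lemma}

\begin{proof}
At a zero of $v$, we have $v_x=v_t=0$, hence $0\leq v_{xx}=2w_t=2c'(t)$ and $t\leq t_*$.
Near a zero with $t<t_*$, the set $\{v_x=0\}$ is thus the graph $x=\gamma(t)$ of an analytic
function, and it contains all nearby zeros. This proves (a), by analytic continuation. It also shows that
either the zero is isolated, or $v$ vanishes on the whole local graph.

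In the second case, continue $\gamma$, as an analytic curve of zeros, to a maximal subinterval of $(0,t_*)$. We claim that this is the whole of
$(0,t_*)$. Suppose that it has an endpoint $t_1\in(0,t_*)$. A finite limit point of $\gamma$ at $t_1$
would give a non-isolated zero, whose local graph would continue $\gamma$. So $|\gamma(t)|\to\infty$ as
$t\to t_1$; say $\gamma(t)\to+\infty$. Let $s=t_1/2$ and $\rho=v(\cdot,s)\geq0$. For $t>s$:
\begin{align*}
\rho*\phi_{t-s}=w(\cdot,t)-c(s).
\end{align*}
Every large $x$, say $x\geq x_0$, equals $\gamma(t)$ for some $t$ close to $t_1$. There, the right-hand
side is $c(t)-c(s)$, which is bounded. Hence $\sup_{x\geq x_0}\int_x^{x+1}\rho<\infty$.
It follows that $w_{xxx}=\rho*\phi_{t-s}'''$ is bounded for $x\geq x_0$ and $t$ close to $t_1$. Indeed,
$|\phi_{t-s}'''(x-\theta)|\leq Me^{-\epsilon(x-\theta)^2}$ for some $M,\epsilon>0$. The part $\theta\geq x_0$
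of the convolution is bounded by the previous estimate, and the rest by
$M\int\rho(\theta)e^{-\epsilon(x_0-\theta)^2}\dd\theta<\infty$.
Differentiating $w_x(\gamma(t),t)=0$ gives $4c'(t)\gamma'(t)=-w_{xxx}$. So $\gamma'$ is bounded near
$t_1$, a contradiction.

(b) For almost every $x\in I$, $u(x,t)$ has a finite limit as $t\to0$, so $F(x,t)\to\infty$.
With Lemma~\ref{lem:ends}(a), this shows that $v(x,\cdot)$ has a zero. Isolated zeros are countable.
So are the zeros on the line $t=t_*$, unless $v(\cdot,t_*)=0$ identically. In that case $w$ is constant for
$t\geq t_*$, so $V-Q$ is constant. All other zeros lie on contact curves.

(c) If $\limsup_{t\to0}\gamma(t)=+\infty$, apply Lemma~\ref{lem:exit} with $\gamma_-=\gamma$,
$\gamma_+=+\infty$ and $s<t_*$. We get $v(x,s)=\E\,c(s-\tau)-c(s)<0$, which is impossible. The lower bound is
symmetric. Then $F=Q$ stays bounded along the curve as $t\to0$, and Lemma~\ref{lem:ends}(b) applies.
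\end{proof}

\begin{theorem} \label{thm:unique}
If $\alpha$ is a prior with $R_\alpha(\mu)=\lambda|\mu|$ for all $\mu$, where $\lambda>0$, then
$\alpha=\alpha_\lambda$ almost everywhere.
\end{theorem}

\begin{proof}
We may take $\lambda=1$. Apply Lemma~\ref{lem:contact} with $Q(x)=x$, so that $t_*=\infty$.
The contact curves are positive by Lemma~\ref{lem:ends}(c), they are ordered, and their values cover almost
all of $(0,\infty)$. Their values at $t=1$ are zeros of the nonzero analytic function $v(\cdot,1)$.
So there is a smallest curve $\gamma_+$, and $\inf\gamma_+=0$.
Since $F(\gamma_+(t),t)=\gamma_+(t)$, Lemma~\ref{lem:ends}(a) gives $\gamma_+(t)\to\infty$ as $t\to\infty$.
Therefore $\liminf_{t\to0}\gamma_+(t)=0$. In the same way, $Q(x)=-x$ gives a negative curve $\gamma_-$ with
$\limsup_{t\to0}\gamma_-(t)=0$.

Let $F_1$ be the divergence to $\alpha_1$. The difference $F-F_1=\ln(\alpha_1/\alpha)*\phi_t$ is
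nonpositive on the curves $\gamma_\pm$, where $F=|x|$. It is nonnegative on the curves $\pm b$, where $F_1=|x|$.
By Lemma~\ref{lem:exit}, it is nonpositive between the first two and nonnegative between the last two.
So it vanishes on a neighborhood of $\{0\}\times(0,\infty)$, and $\alpha=\alpha_1$.
\end{proof}

\subsection{Sum of Penalties}

Theorem~\ref{thm:main} extends to vectors of parameters, with diagonal or full covariance matrices.

\begin{corollary} \label{cor:sum}
Let $\alpha(\btheta)=\prod_{i=1}^N\alpha_\lambda(\theta_i)$. Then, for all $\bmu\in\R^N$:
\begin{align*}
\inf_{\bSigma}\KL(\cN(\bmu,\bSigma)\|\alpha)=\lambda\|\bmu\|_1,
\end{align*}
whether $\bSigma$ ranges over all positive definite matrices or over the diagonal ones.
\end{corollary}

\begin{proof}
The divergence equals $\sum_i\KL(\cN(\mu_i,\Sigma_{ii})\|\alpha_\lambda)+\frac12\ln(\prod_i\Sigma_{ii}/\det\bSigma)$.
The last term is nonnegative by Hadamard's inequality, and vanishes for diagonal $\bSigma$.
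\end{proof}

With full covariances, a linear change of variable then gives a prior for $\lambda\|\mathbf{M}\bmu\|_1$, for any invertible matrix
$\mathbf{M}$.

\section{Examples} \label{sec:examples}

We now apply Lemma~\ref{lem:contact} to other common penalties. ``Piecewise'' means with finitely many pieces. In short:
\begin{itemize}
\item the hinge and pinball penalties have a unique prior, while the $\epsilon$-insensitive penalty
$\max(|\mu|-\epsilon,0)$ has none (Section~\ref{sec:affine});
\item among proper priors, the $\mathcal{L}^2$ penalty forces a Gaussian and the Huber penalty is impossible, although
$\mathcal{L}^1$ can be approximated uniformly (Section~\ref{sec:proper});
\item the sum of $\mathcal{L}^1$ and $\mathcal{L}^2$ has no prior with finitely many poles, although each term has one
(Section~\ref{sec:elastic}).
\end{itemize}

\subsection{Piecewise Affine Penalties} \label{sec:affine}

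\begin{corollary} \label{cor:affine}
Let $r$ be convex, piecewise affine and not affine. There is a prior with $R_\alpha=r$ if, and only if,
$r$ has exactly one kink. This prior is then unique.
\end{corollary}

\begin{proof}
With one kink, $r(\mu)=\lambda|\mu-a|+P(\mu)$ with $P$ affine. Translating $V$, or adding $P$ to it, acts in the
same way on $R_\alpha$. By Theorems~\ref{thm:main} and~\ref{thm:unique}, the only solution is
$\alpha_\lambda(\theta-a)e^{-P(\theta)}$.

Otherwise, let $Q$ be the affine piece between two consecutive kinks, so that $I$ is a compact interval of
positive length. If $R_\alpha=r$, Lemma~\ref{lem:contact}(b) gives a contact curve $\gamma:(0,\infty)\to I$.
Along it, $F$ is bounded. This contradicts Lemma~\ref{lem:ends}(a).
\end{proof}

\subsection{Proper Priors} \label{sec:proper}

\citet{wolinski} showed that a divergence quadratic in $\mu$ at each fixed variance forces a Gaussian prior.
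The next result only uses the infimum over the variance.

\begin{corollary} \label{cor:proper}
Let $\alpha$ be a prior without poles, for instance a proper one. If $R_\alpha$ is convex, not affine, and
piecewise polynomial of degree at most $2$, then $\alpha$ is proportional to a Gaussian density and $R_\alpha$ is a
single quadratic.
\end{corollary}

\begin{proof}
Let $Q$ be a piece with the smallest second derivative. Then $R_\alpha-Q$ is convex and vanishes on an interval,
so $Q\leq R_\alpha$. By Lemma~\ref{lem:contact}(c), there is no contact curve. By (b), $\kappa>0$ and $\alpha\propto e^{-Q}$.
Then $w$ is constant, so $R_\alpha-Q$ is constant.
\end{proof}

So no proper prior gives $\mathcal{L}^1$ exactly. Smoothing $\alpha_1$ comes arbitrarily close, on the whole line.

\begin{corollary} \label{cor:approx}
For $0<\epsilon\leq1$, the prior $\alpha=\exp((\ln\alpha_1)*\phi_{\epsilon^2})$ is smooth and proper, and
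$|\mu|\leq R_\alpha(\mu)\leq|\mu|+3\epsilon$ for all $\mu\in\R$.
\end{corollary}

\begin{proof}
Let $F_1$ be the divergence to $\alpha_1$. We have $\alpha\propto e^{-F_1(\cdot,\epsilon^2)}\leq e^{-|\cdot|}$, so $\alpha$ is proper. Moreover:
\begin{align*}
F(x,t)=F_1(x,t+\epsilon^2)+\tfrac12\ln(1+\epsilon^2/t)\geq|x|.
\end{align*}
Let $\eta=\epsilon+\epsilon^2$ and choose $t+\epsilon^2=\max(T(x),\eta)$. The logarithmic term is at most $\epsilon/2$.
The first term is $|x|$ if $T(x)\geq\eta$. Otherwise $|x|<b(\eta)$, and it is at most
$F_1(b(\eta),\eta)=b(\eta)\leq2\epsilon$.
\end{proof}

\subsection{Elastic Net} \label{sec:elastic}

\begin{proposition} \label{prop:elastic}
Let $\kappa>0$ and $\lambda\geq0$. If the set of poles of $\alpha$ is bounded and
$R_\alpha(\mu)=\lambda|\mu|+\frac\kappa2\mu^2$, then $\lambda=0$ and $\alpha\propto e^{-\kappa\theta^2/2}$.
\end{proposition}

\begin{proof}
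Take $Q(x)=\lambda x+\frac\kappa2x^2$, so that $I\supset[0,\infty)$. We show that all contact curves lie below a common bound.
Lemma~\ref{lem:contact}(b) then gives $\alpha\propto e^{-Q}$, so $R_\alpha$ is smooth and $\lambda=0$.

Choose $a$ strictly above the supremum of the poles, such that $w(a,t)$ has a finite limit as $t\to0$.
Choose $M\geq c(t_*)$ with $w(a,\cdot)\leq M$ on $(0,t_*]$. Let $\gamma$ be a contact curve, $s<t_*$ and $a<x<\gamma(s)$.
By Lemma~\ref{lem:contact}(c), we can apply Lemma~\ref{lem:exit} with $\gamma_-=a$ and $\gamma_+=\gamma$.
Let $A$ be the event $x+B_\tau=a$. Outside $A$, the stopped value of $w$ is
$c(s-\tau)\leq c(s)-\tau^2/(4s^2)$, because $c'(s)>0$ and $c''\leq-1/(2s^2)$ on $(0,s]$. As $\tau<s$:
\begin{align*}
0\leq w(x,s)-c(s)\leq\big(M-c(s)+\tfrac14\big)\,\mathbb{P}(A)-\frac{\E\tau^2}{4s^2}.
\end{align*}
The martingale $B_t^4-6tB_t^2+3t^2$ and the Cauchy--Schwarz inequality give $\E B_\tau^4\leq36\,\E\tau^2$.
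So $\mathbb{P}(A)\leq36\,\E\tau^2/(x-a)^4$. Since $\E\tau^2>0$, we obtain:
\begin{align*}
(x-a)^4\leq144\,s^2\big(M-c(s)+\tfrac14\big).
\end{align*}
The right-hand side is bounded for $s\in(0,t_*)$ and does not depend on $\gamma$.
\end{proof}

\section{Application to Linear Regression} \label{sec:regression}

In the full VI loss, the data term depends on the variances too. Take
$\ell(\btheta)=\frac12\|\mathbf{y}-\mathbf{A}\btheta\|^2$, diagonal covariances, and a product prior with factors $\alpha$.
Let $\kappa_i$ be the squared norm of the column $\mathbf{A}_i$. Since
$\E\,\ell(\btheta)=\ell(\bmu)+\frac12\sum_i\kappa_i\sigma_i^2$, optimizing the variances leaves:
\begin{align}
\ell(\bmu)+\sum_{i=1}^NR_{\alpha,\kappa_i}(\mu_i),\qquad
R_{\alpha,\kappa}(\mu):=\inf_{t>0}\Big[F(\mu,t)+\frac{\kappa t}2\Big]. \label{eqn:regression}
\end{align}

\paragraph{Sparsity is preserved.}
Using the variance of Theorem~\ref{thm:main}(iii) for the upper bound, we get:
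\begin{align*}
\lambda|\mu|\leq R_{\alpha_\lambda,\kappa}(\mu)\leq(\lambda+\kappa/\lambda)|\mu|+2\kappa\mu^2.
\end{align*}
So, with the prior $\alpha_\lambda$, a minimizer of \eqref{eqn:regression} has $\mu_i=0$ whenever
$|\langle\mathbf{A}_i,\mathbf{y}-\sum_{j\neq i}\mu_j\mathbf{A}_j\rangle|<\lambda$, as in the lasso.

\paragraph{The estimator is not the lasso.}
Changing the prior to compensate for the data term does not help, even with one observation.

\begin{corollary}
Let $\kappa,\lambda>0$. There is no prior with a bounded set of poles such that, for every $y\in\R$, the
function $\mu\mapsto\frac\kappa2(y-\mu)^2+R_{\alpha,\kappa}(\mu)$ attains a finite minimum at the soft threshold
$\operatorname{sign}(y)\max(|y|-\lambda/\kappa,0)$.
\end{corollary}

\begin{proof}
Let $\tilde\alpha(\theta)=\alpha(\theta)e^{-\kappa\theta^2/2}$, which has the same poles. Up to a constant, the function above is
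$R_{\tilde\alpha}(\mu)-\kappa y\mu$. Every $\mu$ is the soft threshold of some $y$. So $R_{\tilde\alpha}$ would have a
supporting line at every point, with slope $\kappa\mu+\lambda\operatorname{sign}(\mu)$ at $\mu\neq0$. It would then be
convex and equal to $\lambda|\mu|+\frac\kappa2\mu^2$ up to a constant, against Proposition~\ref{prop:elastic}.
\end{proof}

\section{Discussion} \label{sec:discussion}

\paragraph{Impropriety.}
The prior $\alpha_\lambda$ is integrable at infinity but not at $0$. If the likelihood is continuous and positive at $0$,
the exact posterior is improper too, and the objections of \citet{hron} to variational dropout apply.
By Lemma~\ref{lem:ends}(c), this is the price of any kink in a convex profiled penalty.
Corollary~\ref{cor:approx} gives proper substitutes.

\paragraph{Optimal stopping.}
Let $u=-(\ln\alpha_1)*\phi_t$. By Theorem~\ref{thm:main} and optional stopping, for $|x|<b(t)$:
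\begin{align*}
u(x,t)=\sup_{\tau<t}\E\Big[|x+B_\tau|+\tfrac12\ln(2\pi e(t-\tau))\Big],
\end{align*}
and the supremum is attained by stopping on the curves $\pm b$. In the terminology of \citet{christensen},
this stopping problem is representable over every horizon.

\paragraph{What is not proved.}
The function $W$ is defined through the scheme \eqref{eqn:discrete} and a Laplace inversion; we know no closed form.
Uniqueness is proved in dimension one, so Corollary~\ref{cor:sum} does not exclude other priors that are not products.
We also do not know whether the condition on the poles can be removed from Proposition~\ref{prop:elastic}.

\section{Conclusion}

Whether the $\mathcal{L}^1$ penalty comes from a prior in Gaussian VI depends on the treatment of the variance.
If the variance is fixed, there is no such prior. If it is optimized, there is exactly one, which behaves like the
log-uniform prior near the origin and decays at the Laplace rate. Up to translation and affine terms, no other convex, non-affine,
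piecewise affine penalty has a prior.

\begin{thebibliography}{99}

\bibitem[Belinschi and Bercovici(2007)]{belinschi}
Belinschi, S.~T. and Bercovici, H. (2007).
A new approach to subordination results in free probability.
\emph{Journal d'Analyse Math\'ematique}, 101.

\bibitem[Biane(1997)]{biane}
Biane, P. (1997).
On the free convolution with a semi-circular distribution.
\emph{Indiana University Mathematics Journal}, 46.

\bibitem[Blore and Hambly(2026)]{blore}
Blore, T. and Hambly, B. (2026).
A transform approach to the supercooled Stefan problem. arXiv:2609.24297.

\bibitem[Christensen et~al.(2020)]{christensen}
Christensen, S., Kallsen, J., and Lenga, M. (2020).
Are American options European after all? arXiv:2002.05571.

\bibitem[Gribonval(2011)]{gribonval}
Gribonval, R. (2011).
Should penalized least squares regression be interpreted as maximum a posteriori estimation?
\emph{IEEE Transactions on Signal Processing}, 59.

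\bibitem[Hron et~al.(2018)]{hron}
Hron, J., Matthews, A.~G. de~G., and Ghahramani, Z. (2018).
Variational Bayesian dropout: pitfalls and fixes. arXiv:1807.01969.

\bibitem[Jourdain and Martini(2001)]{jourdain}
Jourdain, B. and Martini, C. (2001).
American prices embedded in European prices.
\emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 18.

\bibitem[Kim et~al.(2022)]{kim}
Kim, Y., Wang, W., Carbonetto, P., and Stephens, M. (2022).
A flexible empirical Bayes approach to multiple linear regression and connections with penalized regression.
arXiv:2208.10910.

\bibitem[Kingma et~al.(2015)]{kingma}
Kingma, D.~P., Salimans, T., and Welling, M. (2015).
Variational dropout and the local reparameterization trick. arXiv:1506.02557.

\bibitem[LeJeune et~al.(2021)]{lejeune}
LeJeune, D., Javadi, H., and Baraniuk, R.~G. (2021).
The flip side of the reweighted coin: duality of adaptive dropout and regularization. arXiv:2106.07769.

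\bibitem[Molchanov et~al.(2017)]{molchanov}
Molchanov, D., Ashukha, A., and Vetrov, D. (2017).
Variational dropout sparsifies deep neural networks. arXiv:1701.05369.

\bibitem[Schilling et~al.(2012)]{schilling}
Schilling, R.~L., Song, R., and Vondra\v{c}ek, Z. (2012).
\emph{Bernstein Functions: Theory and Applications}. De Gruyter, 2nd edition.

\bibitem[Widder(1975)]{widder}
Widder, D.~V. (1975). \emph{The Heat Equation}. Academic Press.

\bibitem[Wolinski et~al.(2020)]{wolinski}
Wolinski, P., Charpiat, G., and Ollivier, Y. (2020).
An equivalence between Bayesian priors and penalties in variational inference. arXiv:2002.00178.

\bibitem[Wycoff et~al.(2022)]{wycoff}
Wycoff, N., Arab, A., Donato, K.~M., and Singh, L.~O. (2022).
Sparse Bayesian lasso via a variable-coefficient $\ell_1$ penalty. arXiv:2211.05089.

\end{thebibliography}

\end{document}
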